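# On the Nonergodic Convergence Rate of the Augmented Lagrangian Method with Full Jacobian Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Hou, and Yuan proved that the augmented Lagrangian method with full Jacobian decomposition, followed by a relaxation step, converges for linearly constrained convex programs with $m$ separable blocks. We sharpen their contraction theorem and their nonergodic rate, assuming that a saddle point exists and that the subproblems are solvable. For step sizes $\alpha\le 2(1-\sqrt{m/(m+1)})$, we find a potential that decreases at each iteration by $\alpha(2-\alpha)$ times the squared residual. For steps of order $1/m$ in this range, the complexity of reducing the squared residual to $\epsilon$ times the squared initial distance falls from $O(m^2/\epsilon)$ to $O(m/\epsilon+m\log m)$. For a constant step in this range, the worst-case ratio of these two quantities after $k$ iterations is asymptotic to $1/(e\alpha(2-\alpha)k)$. We then treat their uncapped dynamic step sizes with relaxation factor $\gamma\in(0,2)$, for which they gave no nonergodic rate. The squared distance between consecutive iterates is $O(t_k^{-(1-\gamma/2)})$, where $t_k$ is the sum of the steps and the constant is independent of $m$. For $m\ge C/\gamma$, examples of growing dimension show that the exponent cannot exceed $1-c\gamma$. Decreasing the relaxation factor toward a prescribed horizon restores the exponent $1$.

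**Key words.** convex programming, augmented Lagrangian method, Jacobian decomposition, contraction methods, nonergodic convergence rate

**AMS subject classifications.** 90C25, 90C06, 65K05

## 1. Introduction

We study the separable convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1.1}$$

where $m\ge2$, the $\theta_i$ are closed proper convex functions, the $\mathcal X_i$ are closed convex sets, and $b\in\mathbb R^l$. Fix a positive definite penalty matrix $H$. Given $w^k=(x_1^k,\dots,x_m^k,\lambda^k)$, the augmented Lagrangian method (ALM) with full Jacobian decomposition computes, in parallel over $i$,

$$\begin{cases}\tilde x_i^k\in\arg\min\limits_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-x_i^TA_i^T\lambda^k+\frac12\big\|A_ix_i+\sum_{j\ne i}A_jx_j^k-b\big\|_H^2\Big\},\\ \tilde\lambda^k=\lambda^k-H\big(\sum_jA_j\tilde x_j^k-b\big).\end{cases}\tag{1.2}$$

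He, Hou, and Yuan [8] showed that accepting $\tilde w^k$ as the next iterate can lead to divergence. They therefore analyzed the relaxation

$$w^{k+1}=w^k-\alpha_k(w^k-\tilde w^k).\tag{1.3}$$

Throughout, the subproblems in (1.2) are assumed solvable, and the Lagrangian of (1.1) is assumed to have a saddle point $w^*=(x^*,\lambda^*)$. No rank condition is imposed. Put

$$\|w\|_G^2=\sum_i\|A_ix_i\|_H^2+\Big\|\sum_iA_ix_i\Big\|_H^2+\|\lambda\|_{H^{-1}}^2,\qquad D=\|w^0-w^*\|_G,$$

$$\delta=1-\sqrt{\frac m{m+1}}\in\Big(\frac1{2m+2},\frac1{2m+1}\Big).$$

Two step-size rules with a factor $\gamma\in(0,2)$ are proposed in [8]: a dynamic rule and the constant rule $\alpha_k=\gamma\delta$. The main theorem there, [8, Theorem 4.7], states that both satisfy

$$\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-\gamma(2-\gamma)\delta^2\|w^k-\tilde w^k\|_G^2.\tag{1.4}$$

Under the cap $\alpha_k\le2\delta$, Theorem 6.4 of [8] and its proof give

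$$\|w^k-\tilde w^k\|_G^2\le\frac{D^2}{\gamma(2-\gamma)\delta^2(k+1)},\qquad\|w^k-w^{k+1}\|_G^2\le\frac{4D^2}{\gamma(2-\gamma)(k+1)}.\tag{1.5}$$

The first bound grows like $m^2$. Neither bound covers the uncapped dynamic rule, which performs far better than the constant rule in the experiments of [8].

Much of the later work changes the scheme. Proximal terms give an $o(1/k)$ rate in [5], and a rank-two correction allows steps in $(0,2)$ in [9]. Accelerated proximal point iterations reach $O(1/k^2)$ for the squared residual [11]. We keep the scheme (1.2)–(1.3), for which we know of no published improvement on the order of (1.5).

Our first contribution strengthens (1.4). For $\alpha_k\le2\delta$, we construct a potential that decreases by $\alpha_k(2-\alpha_k)\|w^k-\tilde w^k\|_G^2$ (Theorem 4.2). This coefficient has order $1/m$ where that of (1.4) has order $1/m^2$, and it is best possible. After $O(m\log m)$ iterations, both bounds in (1.5) improve by a factor of order $m$ (Theorem 5.1).

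Our second contribution is the exact asymptotic worst case. For every $m\ge2$ and every constant step $\alpha\in(0,2\delta]$, we prove

$$\lim_{k\to\infty}\ k\cdot\sup\frac{\|w^k-\tilde w^k\|_G^2}{D^2}=\frac1{e\,\alpha(2-\alpha)},\tag{1.6}$$

where the supremum is over all problems with $m$ blocks and all starting points with $D>0$ (Theorem 5.3).

Our third contribution removes the cap. With $t_k=\sum_{j<k}\alpha_j$, the dynamic rule satisfies

$$\|w^k-w^{k+1}\|_G^2+\Big\|\sum_iA_ix_i^k-b\Big\|_H^2\le\frac{C_\gamma D^2}{(1+t_k)^{1-\gamma/2}},$$

where $C_\gamma$ depends only on $\gamma$ (Theorem 6.4). For $m\ge C/\gamma$, a loss proportional to $\gamma$ in the exponent is unavoidable (Theorem B.1). A horizon-dependent choice of the relaxation factor removes this loss without a cap (Theorem 6.5).

Several ideas come from earlier work. The monotonicity of the residual is due to [8, 10]. Adjusting the metric to fit the step size is familiar from the primal-dual literature [2, 12]. Gu and Yang [6] found the factor $1/e$ for the unrelaxed proximal point algorithm, and our weights in Lemma 5.2 and our example in Appendix A are analogues of their multipliers and their rotation. The moving reference point of section 6 follows an idea of Zamani and Glineur [13]. Attia et al. [1] used that idea to obtain an exponent of the same form for function values in stochastic gradient descent, and comparison trajectories appear in the residual analysis of [4]. Appendix B introduces a new direction at each step, as the lower bounds of [7] do.

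Section 2 collects preliminaries, and section 3 lists the algorithms. Section 4 proves the contraction inequality. Sections 5 and 6 give the rates with and without the cap, and section 7 concludes. The lower bounds are in the appendices. The letters $c,C$ denote positive absolute constants, and $C_\gamma$ denotes a constant depending only on $\gamma$.

## 2. Preliminaries

### 2.1. A normalized form of (1.2)

Associate with $w$ the vector $v=(y,\xi)$, where

$$y_i=H^{1/2}A_i(x_i-x_i^*),\qquad\xi=H^{-1/2}(\lambda-\lambda^*).$$

Write $\Sigma y=\sum_iy_i$ and $s=\Sigma y=H^{1/2}(\sum_iA_ix_i-b)$. Let $f$ be the closure of the convex function

$$y\mapsto\inf\Big\{\sum_i\big[\theta_i(x_i)-\theta_i(x_i^*)-(\lambda^*)^TA_i(x_i-x_i^*)\big]\ \Big|\ x_i\in\mathcal X_i,\ H^{1/2}A_i(x_i-x_i^*)=y_i\Big\}.$$

Since $w^*$ is a saddle point, $f\ge f(0)=0$. Completing the square in (1.2) gives $\tilde y=\operatorname{prox}_f(y+\Sigma^T(\xi-s))$. Define

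$$R(v)=(d,q),\qquad d=y-\tilde y,\qquad q=\Sigma\tilde y,\qquad p=\Sigma d=s-q.$$

Then $R(0)=0$ and

$$d+\Sigma^T(\xi-s)\in\partial f(y-d).\tag{2.1}$$

With $r^k=R(v^k)$, the step (1.3) becomes

$$v^{k+1}=v^k-\alpha_kr^k,\qquad s^{k+1}=s^k-\alpha_kp^k.$$

### 2.2. Two quadratic forms

Unmarked norms are Euclidean. For an arbitrary vector $r=(d,q)$, with $p=\Sigma d$, let

$$\|r\|_G^2=\|d\|^2+\|p\|^2+\|q\|^2,\qquad\varphi(r)=\|d\|^2+\|p+q\|^2=\|r\|_G^2+2\langle p,q\rangle.$$

Thus $\|v^k\|_G=\|w^k-w^*\|_G$ and $\|r^k\|_G=\|w^k-\tilde w^k\|_G$. Also, $\varphi(r^k)$ is the function in [8, (3.2c)]. Since $\|p\|^2\le m\|d\|^2$,

$$2|\langle p,q\rangle|\le\sqrt{\tfrac m{m+1}}\Big(\tfrac{m+1}m\|p\|^2+\|q\|^2\Big)\le(1-\delta)\|r\|_G^2.$$

Hence, as in [8, Lemma 4.4],

$$\delta\|r\|_G^2\le\varphi(r)\le2\|r\|_G^2.\tag{2.2}$$

### 2.3. A proposition

**Proposition 2.1.** *Let $\Delta v=v-v'$ and $\Delta r=R(v)-R(v')$. Then*

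$$\langle\Delta v,\Delta r\rangle_G\ge\varphi(\Delta r).\tag{2.3}$$

*Proof.* Let $y,\xi,s,d,p,q$ denote the differences of the corresponding quantities, so that $s=p+q$. By (2.1) and the monotonicity of $\partial f$,

$$0\le\langle d,y-d\rangle+\langle\xi-s,q\rangle=\langle y,d\rangle+\langle s,p\rangle+\langle\xi,q\rangle-\|d\|^2-\|s\|^2.$$

This is (2.3). ∎

Write $h_k=\alpha_k(2-\alpha_k)$. Applying (2.3) to the pairs $(v^k,0)$ and $(v^k,v^{k+1})$ gives

$$\|v^{k+1}\|_G^2\le\|v^k\|_G^2-h_kQ_k(r^k),\qquad\|r^{k+1}\|_G^2\le\|r^k\|_G^2-h_kQ_k\Big(\frac{r^{k+1}-r^k}{\alpha_k}\Big)\tag{2.4}$$

for $0<\alpha_k\le2\delta$, where

$$Q_k(r)=\frac{2\varphi(r)-\alpha_k\|r\|_G^2}{2-\alpha_k}=\|r\|_G^2+\frac4{2-\alpha_k}\langle p,q\rangle.$$

For such steps, (2.2) gives $0\le Q_k\le3\|\cdot\|_G^2$. In particular, $\|v^k\|_G$ and $\|r^k\|_G$ are nonincreasing.

We will also use the identity

$$-2\alpha_k\langle p^k,q^k\rangle=\|s^{k+1}\|^2-\|s^k\|^2+h_k\|p^k\|^2,\tag{2.5}$$

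which follows from $s^{k+1}=s^k-\alpha_kp^k$ and $s^k=p^k+q^k$.

## 3. Algorithms

Each algorithm consists of (1.2) and (1.3), with $\gamma\in(0,2)$. If $r^k=0$, then $\tilde w^k$ is a saddle point and the iteration stops. Otherwise let

$$\alpha_k^*=\varphi(r^k)/\|r^k\|_G^2\in[\delta,2].$$

**Algorithm 1** (dynamic steps [8]). Take $\alpha_k=\gamma\alpha_k^*$. The *capped* version takes $\alpha_k=\min\{\gamma\alpha_k^*,2\delta\}$.

**Algorithm 2** (constant step [8]). Take $\alpha_k=\gamma\delta$.

**Algorithm 3** (dynamic steps with a horizon $T>0$). Take

$$\alpha_k=\gamma_k\alpha_k^*,\qquad\gamma_k=\gamma\sqrt{\frac{1+\max\{T-t_k,0\}}{1+T}}.$$

*Remark* 3.1. Sections 4 and 5 allow arbitrary steps in $(0,2\delta]$, and so cover Algorithm 2 and the capped Algorithm 1. Section 6 covers Algorithms 1 and 3 without a cap.

## 4. A sharper contraction

The estimate (1.4) treats the cross term $\langle p^k,q^k\rangle$ at its worst in every iteration. By (2.5), this term telescopes up to $\|p^k\|^2$. We show that the decrease of the residual pays for that remainder.

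In this section $0<\alpha_k\le\eta:=2\delta<2/5$. For $r=(d,q)$ define

$$|r|^2=\|r\|_G^2-\eta\|p\|^2\ge\tfrac35\|r\|_G^2,\qquad\psi(r)=\varphi(r)-\eta\|p\|^2=|r|^2+2\langle p,q\rangle.$$

Using $\eta<2/(2m+1)$ and the Cauchy–Schwarz inequality, we have

$$\psi(r)\ge\|p+q\|^2+\frac{\|p\|^2}{m(2m+1)},\qquad\|p+q\|^2\le3|r|^2.\tag{4.1}$$

Put $E_k=|v^k|^2$ and $Y_k=|r^k|^2$.

**Lemma 4.1.** *For every $k$,*

$$E_{k+1}\le E_k-\alpha_k(2-\eta)\psi(r^k)-\alpha_k(\eta-\alpha_k)Y_k,\tag{4.2}$$

$$Y_{k+1}\le Y_k-\alpha_k(2-\eta)\|p^k\|^2.\tag{4.3}$$

*Proof.* Use the notation of Proposition 2.1 and its proof. The inner product of $\Delta v$ and $\Delta r$ associated with $|\cdot|$ is at least $\varphi(\Delta r)-\eta\langle p+q,p\rangle$. Moreover,

$$2\varphi(\Delta r)-2\eta\langle p+q,p\rangle=(2-\eta)\psi(\Delta r)+\eta|\Delta r|^2.$$

Therefore

$$|\Delta v-\alpha_k\Delta r|^2\le|\Delta v|^2-\alpha_k(2-\eta)\psi(\Delta r)-\alpha_k(\eta-\alpha_k)|\Delta r|^2.$$

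The pair $(v^k,0)$ gives (4.2). For the pair $(v^k,v^{k+1})$ we have $\Delta v=\alpha_kr^k$ and $\Delta v-\alpha_k\Delta r=\alpha_kr^{k+1}$. By (4.1), $\psi(\Delta r)\ge\|s^k-s^{k+1}\|^2=\alpha_k^2\|p^k\|^2$. This gives (4.3). ∎

**Theorem 4.2.** *Let $0<\alpha_k\le2\delta$ for all $k$, and define $V_k=E_k+6Y_k-(2-\eta)\|s^k\|^2$. Then*

$$\tfrac35\|w^k-w^*\|_G^2\le V_k\le\|w^k-w^*\|_G^2+6\|w^k-\tilde w^k\|_G^2$$

*and*

$$V_{k+1}\le V_k-\alpha_k(2-\alpha_k)\|w^k-\tilde w^k\|_G^2.\tag{4.4}$$

*Proof.* The two-sided bound follows from $\|s^k\|^2\le3Y_k$. Substituting $\psi(r^k)=Y_k+2\langle p^k,q^k\rangle$ and (2.5) into (4.2) gives

$$E_{k+1}\le E_k-h_kY_k+(2-\eta)\big(\|s^{k+1}\|^2-\|s^k\|^2+h_k\|p^k\|^2\big).$$

Add six times (4.3) and use $6\alpha_k\ge3h_k$. We obtain

$$V_{k+1}\le V_k-h_kY_k-2(2-\eta)h_k\|p^k\|^2\le V_k-h_k\big(Y_k+\eta\|p^k\|^2\big),$$

which is (4.4). ∎

Appendix A shows that the coefficient in (4.4) cannot be increased. The potential contains the residual, however, so $V_0$ may be much larger than $D^2$. The next lemma shows that this excess disappears quickly.

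**Lemma 4.3.** *Let $K>0$. If $t_j>(\frac43K+2)\log(1+6Km^2)$, then $E_j+KY_j\le E_0$.*

*Proof.* By (4.1) and $m\ge2$,

$$Y_i=\psi(r^i)+2\|p^i\|^2-2\langle p^i,s^i\rangle\le2\psi(r^i)+3\|p^i\|^2\le8m^2\psi(r^i).$$

Since $2-\eta>3/2$, Lemma 4.1 gives

$$\alpha_iY_i\le\tfrac43(E_i-E_{i+1})+2(Y_i-Y_{i+1}),\qquad\alpha_iY_i\le6m^2(E_i-E_{i+1}).\tag{4.5}$$

Suppose that $E_0-E_j<KY_j$. Then $Y_j>0$. For $i\le j$ put $U_i=Y_j+\sum_{n=i}^{j-1}\alpha_nY_n$, and let $K'=\frac43K+2$.

Both $E_i$ and $Y_i$ are nonincreasing, so $E_i-E_j\le KY_i$. The first inequality in (4.5) then gives $U_i\le K'Y_i$. Hence

$$U_{i+1}=U_i-\alpha_iY_i\le(1-\alpha_i/K')U_i\qquad(i<j).$$

The second inequality in (4.5) gives $U_0\le(1+6Km^2)Y_j$. Consequently

$$Y_j=U_j\le e^{-t_j/K'}(1+6Km^2)Y_j,$$

contrary to the hypothesis on $t_j$. ∎

## 5. Convergence rate for bounded step sizes

**Theorem 5.1.** *Let $0<\alpha_i\le2\delta$ for all $i$. Put $\Theta_k=\sum_{i=0}^k\alpha_i(2-\alpha_i)$ and $L_m=1+20\log(1+36m^2)$. Whenever $\Theta_k>L_m$,*

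$$\|w^k-\tilde w^k\|_G^2\le\frac{D^2}{\Theta_k-L_m}.\tag{5.1}$$

*Proof.* Let $j$ be the first index with $t_j>10\log(1+36m^2)$. Then $\sum_{i<j}h_i\le2t_j\le L_m$, and $\Theta_k>L_m$ ensures that $j$ exists and $j\le k$. Lemma 4.3 with $K=6$ gives $V_j\le E_0\le D^2$. Sum (4.4) from $j$ to $k$ and use the monotonicity of $\|r^i\|_G$. ∎

For Algorithm 2 and the capped Algorithm 1, we have $\gamma\delta\le\alpha_i\le2\delta$. Thus, for $k\ge Cm\log m/\gamma$,

$$\|w^k-\tilde w^k\|_G^2\le\frac{CmD^2}{\gamma k},\qquad\|w^k-w^{k+1}\|_G^2\le\frac{CD^2}{\gamma mk}.$$

In particular, $\|w^k-\tilde w^k\|_G^2\le\epsilon D^2$ holds after $O\big((m/\epsilon+m\log m)/\gamma\big)$ iterations.

For a constant step we can also identify the leading constant. Write $\bar E_i=\|v^i\|_G^2$ and $\bar Y_i=\|r^i\|_G^2$.

**Lemma 5.2.** *There is an absolute constant $C_0\ge6$ with the following property. If $\alpha_i\equiv\alpha\in(0,2\delta]$, $h=\alpha(2-\alpha)$, and $T=hn\ge1$, then*

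$$eT\,\bar Y_n\le(\bar E_0+C_0\bar Y_0)\big(1+C_0/\sqrt T\big).$$

*Proof.* Let $W=\bar E_0+6\bar Y_0$. Theorem 4.2 gives $\sum_ih\bar Y_i\le W$. Together with (2.4) and the Cauchy–Schwarz inequality, this yields

$$\bar E_i\le W,\qquad\bar Y_n\le W/T,\qquad\sum_{i=0}^nh\sqrt{\bar E_i\bar Y_i}\le2W\sqrt T.\tag{5.2}$$

Write $Q$ for the form $Q_i$ and for its associated bilinear form. Put $\nu=1/T$, $g^i=(r^{i+1}-r^i)/\alpha$, and $P_i=Q(r^i,v^i)$. Since $Q$ is positive semidefinite,

$$Q(g^i)\ge2\nu Q(g^i,v^{i+1})-\nu^2Q(v^{i+1}).$$

Also $\alpha Q(g^i,v^{i+1})=P_{i+1}-P_i+\alpha Q(r^i)$. Hence (2.4) implies

$$\bar Y_{i+1}-\bar Y_i\le-2\nu hQ(r^i)+\nu^2hQ(v^{i+1})-2\nu(2-\alpha)(P_{i+1}-P_i).\tag{5.3}$$

On $[0,T]$, consider $a(t)=te^{\nu t}$ and $b(t)=(1-\nu t)e^{\nu t}$. They are nonnegative and satisfy $a'=b+2\nu a$ and $b'=-\nu^2a$. Set

$$a_i=a(ih),\qquad b_i=b(ih),\qquad c_i=b_i+2\nu a_{i+1}.$$

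Since $a$ increases and $b$ decreases,

$$0\le a_{i+1}-a_i\le hc_i,\qquad b_i-b_{i+1}\ge\nu^2ha_i.$$

Moreover, $a_0=b_n=0$, $b_0=1$, and $a_n=eT$. The maximum and the total variation of $(c_i)$ are each at most $1+2e$.

Multiply (5.3) by $a_{i+1}$, multiply $\bar E_{i+1}-\bar E_i\le-hQ(r^i)$ by $b_i$, and sum over $0\le i<n$. Summation by parts gives

$$eT\bar Y_n-\bar E_0\le I_1+I_2+I_3,$$

where

$$I_1=\sum_ihc_i\big(\bar Y_i-Q(r^i)\big),\qquad I_2=\nu^2h\sum_i\big(a_{i+1}Q(v^{i+1})-a_i\bar E_{i+1}\big),$$

$$I_3=-2\nu(2-\alpha)\sum_ia_{i+1}(P_{i+1}-P_i).$$

We estimate the three terms in turn. By (2.5),

$$h\big(\bar Y_i-Q(r^i)\big)=2\big(\|s^{i+1}\|^2-\|s^i\|^2+h\|p^i\|^2\big).$$

We have $\|s^i\|^2\le2\bar Y_i\le2\bar Y_0$, and (4.3) gives $\sum_ih\|p^i\|^2\le2\bar Y_0$. Summing by parts against $(c_i)$ shows that $I_1\le C\bar Y_0$.

Next,

$$Q(v^i)-\bar E_i=\frac4{2-\alpha}\langle s^i,\xi^i\rangle\le4\sqrt{\bar E_i\bar Y_i}.$$

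By (5.2), it follows that $I_2\le\nu^2a_n(hW+8W\sqrt T)\le CW/\sqrt T$.

Finally, $|P_i|\le3\sqrt{\bar E_i\bar Y_i}$. Another summation by parts and (5.2) give

$$|I_3|\le4\nu\Big(a_n|P_n|+\sum_ihc_i|P_i|\Big)\le CW/\sqrt T.$$

The three estimates prove the lemma. ∎

**Theorem 5.3.** *There is an absolute constant $C$ such that the following holds. Let $\alpha_i\equiv\alpha\in(0,2\delta]$ and $T_k=\alpha(2-\alpha)k-C\log m$. If $T_k\ge1$, then*

$$\|w^k-\tilde w^k\|_G^2\le\frac{D^2}{eT_k}\Big(1+\frac C{\sqrt{T_k}}\Big).\tag{5.4}$$

*Conversely, if $\alpha(2-\alpha)(k+1)>1$, some problem with $m$ blocks and $D>0$ satisfies*

$$\|w^k-\tilde w^k\|_G^2\ge\frac{D^2}{e\,\alpha(2-\alpha)(k+1)}.\tag{5.5}$$

*In particular, (1.6) holds.*

*Proof.* By (4.1), $\bar E_j\le E_j+2Y_j$. Also $\bar Y_j\le2Y_j$. Lemma 4.3 with $K=2C_0+2$ therefore provides an index $j$ such that

$$hj\le C\log m,\qquad\bar E_j+C_0\bar Y_j\le D^2.$$

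Apply Lemma 5.2 to the sequence started at $v^j$, with $n=k-j$. Since $hn\ge T_k$, we get (5.4). The bound (5.5) is proved in Appendix A. ∎

## 6. Convergence rate for dynamically updated step sizes

We now allow $\alpha_j=\gamma_j\alpha_j^*$ with $0<\gamma_j\le\gamma<2$, so that $\alpha_j<4$. The residual need no longer be monotone. We instead compare the iterate with a moving point whose residual is controlled.

The optimality conditions are described by the operator

$$\mathcal T(y,\xi)=\big(\partial f(y)-\Sigma^T\xi,\ \Sigma y\big).$$

It is the sum of a subdifferential and a skew linear map, hence maximal monotone. Let $B=I-(I+\mathcal T)^{-1}$. By standard results [3, Chapter 23], $B$ is firmly nonexpansive, $B(z)\in\mathcal T(z-B(z))$, and $I+\alpha B$ is onto for every $\alpha>0$. Also $B(0)=0$.

We measure accuracy by

$$\operatorname{res}_k=\|w^k-w^{k+1}\|_G^2+\Big\|\sum_iA_ix_i^k-b\Big\|_H^2+\|B(v^k)\|^2.$$

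The last term certifies optimality: within distance $\|B(v^k)\|$ of $v^k$ there is a point at which $\mathcal T$ has an element of that norm.

Put $\hat r^j=(d^j,s^j)$. By (2.1) and the step-size rule,

$$r^j\in\mathcal T(v^j-\hat r^j),\qquad\alpha_j\|r^j\|_G^2\le\gamma_j\|\hat r^j\|^2.\tag{6.1}$$

We write $\rho_\xi$ for the multiplier component of a vector $\rho$.

**Lemma 6.1.** *Let $z$ be arbitrary, $\rho=B(z)$, and $N=\|\hat r^j-\rho\|$. For every $\mu>\gamma_j$,*

$$\begin{aligned}\|v^{j+1}-z\|^2+\|s^{j+1}-\rho_\xi\|^2\le{}&\|v^j-z-\alpha_j\rho\|^2+\|s^j-\rho_\xi\|^2\\&-(2-\mu)\alpha_jN^2+\frac{\mu\gamma_j}{\mu-\gamma_j}\alpha_j\|\rho\|^2.\end{aligned}\tag{6.2}$$

*Proof.* Drop the index $j$. By (6.1), the monotonicity of $\mathcal T$, and $r=\hat r-(0,p)$,

$$\langle v-z,r-\rho\rangle\ge\langle\hat r-\rho,r-\rho\rangle=N^2-\langle s-\rho_\xi,p\rangle.$$

We also have the identities

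$$\|v-z-\alpha r\|^2-\|v-z-\alpha\rho\|^2=-2\alpha\langle v-z,r-\rho\rangle+\alpha^2(\|r\|^2-\|\rho\|^2),$$

$$\|s-\alpha p-\rho_\xi\|^2-\|s-\rho_\xi\|^2=-2\alpha\langle s-\rho_\xi,p\rangle+\alpha^2\|p\|^2.$$

Their sum is at most $-2\alpha N^2+\alpha^2\|r\|_G^2$. By (6.1) and Young's inequality,

$$\alpha\|r\|_G^2\le\gamma_j(N+\|\rho\|)^2\le\mu N^2+\frac{\mu\gamma_j}{\mu-\gamma_j}\|\rho\|^2.$$

This proves (6.2). ∎

For $\tau>0$, define the following quantity, which is modeled on the $K$-functional of interpolation theory:

$$K_j(\tau)=\min_z\big\{\|v^j-z\|^2+\|s^j-B(z)_\xi\|^2+\tau\|B(z)\|^2\big\}.$$

The minimum is attained by continuity and coercivity. Taking $z=0$ gives $K_0(\tau)\le D^2$. Directly from the definition,

$$K_j(\tau_2)\le\max\{1,\tau_2/\tau_1\}K_j(\tau_1).\tag{6.3}$$

**Lemma 6.2.** *There is $\tau_*\ge4$, depending only on $\gamma$, such that for $\tau\ge\tau_*$,*

$$K_{j+1}(\tau)\le\exp\Big(-\frac{2\alpha_j}\tau+\frac{C_\gamma\alpha_j}{\tau^{3/2}}\Big)\,K_j\Big(\tau+\frac{4\alpha_j}{2-\gamma_j}\Big).\tag{6.4}$$

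*Proof.* Write $\alpha=\alpha_j$, $\varepsilon=\tau^{-1/2}$, and $\mu=2-2\varepsilon$. Choose $\tau_*\ge4$ so that $\mu\ge(2+\gamma)/2$. Put

$$\Gamma=\frac{\mu\gamma_j}{\mu-\gamma_j},\qquad\tau'=\tau+\alpha\Gamma,\qquad\Omega=\frac{\tau'^2}{2\tau'-1/\varepsilon},\qquad\beta=\frac\alpha{\alpha+\Omega},\qquad\tau''=\frac{\tau'}{1-\beta}.$$

Then $\Omega\ge\tau'/2\ge1/\varepsilon$. It follows that $\beta\le\alpha\varepsilon$ and $\tau''\le\tau'+2\alpha$.

Let $z$ attain $K_j(\tau'')$, and put $u=v^j-z$ and $\rho=B(z)$. Define the next reference point by

$$z^++\alpha B(z^+)=z+\beta u.$$

Write $\rho^+=B(z^+)$, $\Delta=\rho^+-\rho$, and $N=\|\hat r^j-\rho^+\|$. Firm nonexpansiveness gives $\|\Delta\|^2\le\langle\beta u-\alpha\rho^+,\Delta\rangle$. Therefore

$$\|\rho^+\|^2\le\|\rho\|^2+\frac2\alpha\big(\beta\|u\|\|\Delta\|-\|\Delta\|^2\big).\tag{6.5}$$

Since $\|s^j-\rho_\xi^+\|\le N$, we also have

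$$\begin{aligned}\|s^j-\rho_\xi^+\|^2&\le(1-\beta)\big(\|s^j-\rho_\xi\|^2+2N\|\Delta\|\big)+\beta N^2\\&\le(1-\beta)\|s^j-\rho_\xi\|^2+2\alpha\varepsilon N^2+\frac{\|\Delta\|^2}{\alpha\varepsilon}.\end{aligned}\tag{6.6}$$

Apply (6.2) at $z^+$, noting that $v^j-z^+-\alpha\rho^+=(1-\beta)u$. When (6.6) is inserted, the terms in $N^2$ cancel, and we obtain

$$K_{j+1}(\tau)\le(1-\beta)^2\|u\|^2+(1-\beta)\|s^j-\rho_\xi\|^2+\frac{\|\Delta\|^2}{\alpha\varepsilon}+\tau'\|\rho^+\|^2.$$

Now insert (6.5). The terms containing $\Delta$ satisfy

$$\frac1\alpha\Big(2\tau'\beta\|u\|\|\Delta\|-(2\tau'-1/\varepsilon)\|\Delta\|^2\Big)\le\frac{\Omega\beta^2}\alpha\|u\|^2=\beta(1-\beta)\|u\|^2.$$

Hence

$$K_{j+1}(\tau)\le(1-\beta)K_j(\tau'').$$

With implied constants depending only on $\gamma$,

$$\beta=\frac{2\alpha}\tau\big(1+O(\varepsilon)\big),\qquad\tau''\le\tau+\alpha(\Gamma+2)=\tau+\frac{4\alpha}{2-\gamma_j}+O(\alpha\varepsilon).$$

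These estimates and (6.3) give (6.4). ∎

**Lemma 6.3.** *For every $k$, $\operatorname{res}_k\le C_\gamma K_k(\tau_*)$.*

*Proof.* Let $z$ attain $\mathcal K=K_k(\tau_*)$, and let $\rho=B(z)$. Then $\|s^k\|^2\le2\mathcal K$. Since $B$ is nonexpansive,

$$\|B(v^k)\|^2\le(\|v^k-z\|+\|\rho\|)^2\le2\mathcal K.$$

The left side of (6.2) is nonnegative. Taking $\mu=(2+\gamma)/2$ and using $\alpha_k<4$ gives $\alpha_k\|\hat r^k-\rho\|^2\le C_\gamma\mathcal K$. By (6.1), $\|w^k-w^{k+1}\|_G^2\le\gamma\alpha_k\|\hat r^k\|^2\le C_\gamma\mathcal K$. ∎

**Theorem 6.4.** *For every $\gamma\in(0,2)$, Algorithm 1 without a cap satisfies*

$$\operatorname{res}_k\le\frac{C_\gamma D^2}{(1+t_k)^{1-\gamma/2}}\qquad(k\ge0),$$

*where $t_k\ge\gamma k/(2m+2)$.*

*Proof.* Put $\kappa=1-\gamma/2$ and $\tau_j=\tau_*+2(t_k-t_j)/\kappa$ for $0\le j\le k$. Apply (6.4) with $\tau=\tau_{j+1}$. The argument of $K_j$ on the right is then $\tau_j$. We have

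$$\sum_{j<k}\frac{2\alpha_j}{\tau_{j+1}}=\kappa\sum_{j<k}\frac{\tau_j-\tau_{j+1}}{\tau_{j+1}}\ge\kappa\log\frac{\tau_0}{\tau_*}.$$

Since $\alpha_j<4$, the ratios $\tau_j/\tau_{j+1}$ are bounded in terms of $\gamma$. Comparison with $\int_{\tau_*}^\infty\tau^{-3/2}d\tau$ then gives $\sum_j\alpha_j\tau_{j+1}^{-3/2}\le C_\gamma$. Thus

$$K_k(\tau_*)\le C_\gamma(\tau_*/\tau_0)^\kappa D^2,$$

and Lemma 6.3 applies. The bound on $t_k$ follows from $\alpha_j^*\ge\delta$. ∎

**Theorem 6.5.** *Run Algorithm 3 with $\gamma\in(0,2)$ and $T>0$, and let $k$ be the first index with $t_k\ge T$. Then*

$$\operatorname{res}_k\le\frac{C_\gamma D^2}{1+T},\qquad k\le1+\frac{4(m+1)(1+T)}\gamma.$$

*Proof.* As long as $t_{j+1}<T$,

$$\sqrt{1+T-t_j}-\sqrt{1+T-t_{j+1}}\ge\frac{\alpha_j}{2\sqrt{1+T-t_j}}\ge\frac{\gamma\delta}{2\sqrt{1+T}}.$$

Summing shows that $k$ exists and satisfies the stated bound.

Now put $\tau_j=\tau_*+2(t_k-t_j)$. By (6.3) and (6.4),

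$$K_{j+1}(\tau_{j+1})\le\exp\Big(-\frac{2\alpha_j}{\tau_{j+1}}+\frac{C_\gamma\alpha_j}{\tau_{j+1}^{3/2}}+\frac{C_\gamma\gamma_j\alpha_j}{\tau_j}\Big)K_j(\tau_j).$$

We have $\gamma_j\le\gamma\sqrt{\tau_j/(1+T)}$ and $\sum_j\alpha_j\tau_j^{-1/2}\le\sqrt{\tau_0}$. Also $\tau_0\le\tau_*+2(T+4)$. Hence the last terms in the exponents have sum at most $C_\gamma$.

The other terms are treated as in Theorem 6.4, with $\kappa=1$. This gives $K_k(\tau_*)\le C_\gamma D^2/(1+T)$, and Lemma 6.3 completes the proof. ∎

## 7. Conclusions

For step sizes of order $1/m$ in $(0,2\delta]$, the nonergodic complexity of the relaxed Jacobian ALM grows linearly in $m$, apart from an additive $O(m\log m)$ term. For constant steps, (1.6) gives its exact leading constant.

The uncapped dynamic rule has a nonergodic rate whose exponent and constant, in terms of the accumulated step size, do not depend on $m$. For $m\ge C/\gamma$, its worst-case exponent lies between $1-\gamma/2$ and $1-c\gamma$. We have not determined the exact exponent within this interval.

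## Appendix A. An example showing the sharpness of (4.4) and (5.4)

Let $H=I$, $b=0$, $\theta_i=0$, and $\mathcal X_i=\mathbb R$, so that $w^*=0$ is a saddle point. For $\omega\in(0,1)$ and orthonormal vectors $\mathbf o,\mathbf o'$, take

$$A_1=\frac{\omega\mathbf o+\sqrt{2-\omega^2}\,\mathbf o'}{\sqrt2},\qquad A_2=\frac{\omega\mathbf o-\sqrt{2-\omega^2}\,\mathbf o'}{\sqrt2}.\tag{A.1}$$

Consider states with $x_1=x_2=\chi/\sqrt2$, whose multiplier has component $\xi$ along $\mathbf o$ and none along $\mathbf o'$.

For use in Appendix B, we let the other blocks contribute $\sigma$ to the $\mathbf o$-component of $s$. We assume that they contribute nothing to the $\mathbf o$-component of $q$, and nothing along $\mathbf o'$. The form of the state is then preserved. With $\mu=\xi-\omega\chi-\sigma$, a step of size $\alpha$ gives

$$\chi^+=\chi+\alpha\omega\mu,\qquad\xi^+=\xi-\alpha\omega(\chi+\omega\mu).$$

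Let $\imath=\sqrt{-1}$, $\zeta=\sqrt{1-\omega^2}\,\chi+\imath\xi$, and $\Lambda=\omega(\omega+\imath\sqrt{1-\omega^2})$. Then

$$\zeta^+=\zeta-\alpha\Lambda(\zeta-\imath\sigma),\qquad|\Lambda|=\omega,\qquad|1-\alpha\Lambda|^2=1-\alpha(2-\alpha)\omega^2.\tag{A.2}$$

In the present example, let $A_3,\dots,A_m$ be orthonormal vectors orthogonal to $\mathbf o,\mathbf o'$. Start from $x^0=0$ and $\lambda^0=\mathbf o$. Then $D=1$ and $\sigma=0$ throughout. With a constant step and $h=\alpha(2-\alpha)$,

$$\|r^k\|_G^2\ge\omega^2\mu^2+\omega^2(\chi+\omega\mu)^2\ge|\Lambda\zeta^k|^2=\omega^2(1-h\omega^2)^k.$$

The choice $\omega^2=1/(h(k+1))$ proves (5.5), because $(1-\frac1{k+1})^k\ge1/e$.

The same formula gives $\sum_kh\|r^k\|_G^2\ge1$, whereas $\|r^0\|_G^2=O(\omega^2)$. Letting $\omega\to0$ shows that no potential lying between $0$ and $\|v^k\|_G^2+K\|r^k\|_G^2$, for any fixed $K$, can satisfy (4.4) with a coefficient larger than $h$.

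## Appendix B. An example showing that the cap cannot be dropped from (1.5)

**Theorem B.1.** *There are absolute constants $c,C>0$ with the following property. For every $\gamma\in(0,2)$, $m\ge C/\gamma$, and $k\ge1$, there are a problem (1.1) and a starting point with $D>0$ for which Algorithm 1 takes steps $\alpha_0=\dots=\alpha_k\in[c\gamma,\gamma]$ and*

$$\|w^k-w^{k+1}\|_G^2\ge\frac{c\gamma^2D^2}{(1+t_k)^{1-c\gamma}}.$$

*The problem has $\theta_i=0$, polyhedral sets $\mathcal X_i$, matrices $A_i$ of full column rank, $H=I$, and $l=3(k+2)$.*

Thus no bound of the form $C(m,\gamma)D^2/k$ holds uniformly over problems for such $m$. Since the example depends on $k$, it does not exclude bounds with problem-dependent constants.

*Proof.* At each iteration, the last $m-2$ blocks will excite a new copy of (A.1), whose residual persists until iteration $k$. We first prescribe a trial sequence and then verify that Algorithm 1 generates it.

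*Step 1: the data and the trial sequence.* Let $M=m-2$. The parameters $\alpha,\varepsilon\in(0,\frac12]$ and $\vartheta_0,\dots,\vartheta_k>0$ will be chosen in Step 2. Take an orthonormal basis $\mathbf e_i,\mathbf o_i,\mathbf o_i'$ $(-1\le i\le k)$ of $\mathbb R^l$, and put

$$\omega_i^2=\frac1{16+4\alpha(k-i)},\qquad\mathbf n_j=\mathbf e_j-\varepsilon\mathbf e_{j-1}+\tfrac12\mathbf o_j\quad(0\le j\le k).$$

Note that $1\le\|\mathbf n_j\|^2\le3/2$.

Blocks 1 and 2 are unconstrained. Their matrices have the columns (A.1), one for each triple $(\omega_i,\mathbf o_i,\mathbf o_i')$. Each of the other blocks has the identity as its matrix and the constraint set

$$\mathcal P=\operatorname{conv}\{0,\ \vartheta_0\mathbf n_0/M,\dots,\vartheta_k\mathbf n_k/M\}.$$

Let $b=0$ and $w^*=0$. Put $\vartheta_{-1}=\omega_{-1}$, and start from

$$x^0=0,\qquad\lambda^0=-\alpha\vartheta_{-1}\mathbf e_{-1}-\mathbf o_{-1}.$$

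Then $1\le D^2\le2$.

The trial sequence uses the step $\alpha$ and solves the first two subproblems exactly. At iteration $j$, it sets $\tilde x_3^j=\dots=\tilde x_m^j=\vartheta_j\mathbf n_j/M$. Its $j$th state depends only on the $\vartheta_i$ with $i<j$, and $x_3^j=\dots=x_m^j=\sigma^j/M$, where

$$\sigma^j=\alpha\sum_{0\le i<j}(1-\alpha)^{j-1-i}\vartheta_i\mathbf n_i.$$

Let $\chi_i,\xi_i,\mu_i,\zeta_i$ be the variables of the $i$th copy of (A.1). Put $a_{-1}=1$ and $a_i=\alpha\vartheta_i/2$ for $i\ge0$. Then $\zeta_i^j=0$ for $j\le i$, and $\zeta_i^{i+1}=-\imath a_i$.

From iteration $i+1$ onward, (A.2) applies with $\sigma=(1-\alpha)^{j-1-i}a_i$, or with $\sigma=0$ if $i=-1$. The total effect of this forcing on $\zeta_i$ is at most $\omega_ia_i\le a_i/4$. Since $2\alpha(k-i)\omega_i^2\le1/2$, the unforced solution has modulus between $a_i/\sqrt2$ and $a_i$. Hence

$$\tfrac25a_i\le|\zeta_i^j|\le\tfrac54a_i\qquad(i<j\le k).\tag{B.1}$$

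*Step 2: matching the step-size rule.* Define

$$Z_j=\sum_{-1\le i<j}\omega_i^2a_i^2,\qquad\Phi_j=Z_j+\sum_{0\le i<j}(1-\alpha)^{2(j-1-i)}a_i^2.$$

At iteration $j$ of the trial sequence,

$$s=\sigma^j+\sum_i\omega_i\chi_i\mathbf o_i,\qquad q=\vartheta_j\mathbf n_j+\sum_i\omega_i(\chi_i+\omega_i\mu_i)\mathbf o_i,$$

$$\|d\|^2=\sum_i\omega_i^2\mu_i^2+\frac1M\|\sigma^j-\vartheta_j\mathbf n_j\|^2.$$

Write $\asymp$ for comparability up to absolute constants. For any coefficient vector $\mathbf c$, the $\mathbf e$-part of $\sum_ic_i\mathbf n_i$ has norm between $\|\mathbf c\|/2$ and $3\|\mathbf c\|/2$, and its $\mathbf o$-part has norm $\|\mathbf c\|/2$. Since $s$ and $\sigma^j$ have the same $\mathbf e$-part,

$$\|\sigma^j\|^2\asymp\Phi_j-Z_j,\qquad\|\sigma^j\|\le\sqrt2\|s\|.$$

By (B.1), $\sum_i\omega_i^2(\chi_i^2+\xi_i^2)\asymp Z_j$. Furthermore, $\mu_i=\xi_i-\langle s,\mathbf o_i\rangle$, so

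$$\sum_i\omega_i^2\chi_i^2=\|s-\sigma^j\|^2\le6\|s\|^2,\qquad\sum_i\omega_i^2\xi_i^2\le2\sum_i\omega_i^2\mu_i^2+2\|s\|^2.$$

These inequalities give the lower bound in

$$\sum_i\omega_i^2\mu_i^2+\|s\|^2\asymp\Phi_j,$$

and the triangle inequality gives the upper bound.

The trial residual has the form $r^j=r^\circ+\vartheta_jr'$, where $r^\circ$ and $r'$ do not depend on $\vartheta_j$. Here $\|r^\circ\|_G^2\le C\Phi_j$ and $\|r'\|_G^2=(2+1/M)\|\mathbf n_j\|^2\in[2,5]$. Therefore there is an absolute constant $L\ge2$, independent of all the parameters, such that

$$\frac{\Phi_j}L\le\varphi(r^j)\le L\Big(\Phi_j+\frac{\vartheta_j^2}M\Big),\qquad\vartheta_j^2-L\Phi_j\le\|r^j\|_G^2\le L(\Phi_j+\vartheta_j^2).\tag{B.2}$$

Now fix

$$\alpha=\frac\gamma{2L^2},\qquad\varrho=\sqrt{20L^3},\qquad\varepsilon=\frac1{8\varrho},$$

and assume $M\ge16\varrho^2/\alpha$. This holds when $m\ge C/\gamma$, and it implies $M\ge5L^3$.

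By (B.2), the quantity $\|r^j\|_G^2-2L^2\varphi(r^j)$ is nonpositive at $\vartheta_j^2=\Phi_j$ and nonnegative at $\vartheta_j^2=5L^3\Phi_j$. We may thus choose the $\vartheta_j$ successively so that

$$\Phi_j\le\vartheta_j^2\le5L^3\Phi_j,\qquad\gamma\,\frac{\varphi(r^j)}{\|r^j\|_G^2}=\alpha.\tag{B.3}$$

We have $\Phi_j/4\le\Phi_{j+1}\le\Phi_j+\alpha^2\vartheta_j^2/2\le4\Phi_j$ and $\Phi_0=\vartheta_{-1}^2$. Consequently

$$1/\varrho\le\vartheta_j/\vartheta_{j-1}\le\varrho\qquad(0\le j\le k).\tag{B.4}$$

*Step 3: verifying the subproblems.* At iteration $j$, each of the last $M$ subproblems projects $z=\sigma^j/M+\lambda^j-s^j$ onto $\mathcal P$. The $\mathbf e$-part of $z$ is

$$-\alpha\vartheta_{-1}\mathbf e_{-1}-\alpha\sum_{0\le i<j}\beta_i\vartheta_i(\mathbf e_i-\varepsilon\mathbf e_{i-1}),\qquad\beta_i=1+\Big(1-\frac1M\Big)(1-\alpha)^{j-1-i}\in[1,2].$$

We have $\langle z,\mathbf o_i\rangle=0$ for $i\ge j$. For $0\le i<j$, (B.1) gives

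$$\langle z,\mathbf o_i\rangle\le\xi_i-\omega_i\chi_i\le\frac{|\zeta_i^j|}{\sqrt{1-\omega_i^2}}\le\alpha\vartheta_i.$$

Using (B.4), we conclude that

$$\langle z,\mathbf n_i\rangle\le\alpha\vartheta_i\big(-1+4\varepsilon\varrho+\tfrac12\big)=0\qquad(0\le i<j),$$

$$\langle z,\mathbf n_j\rangle\ge\alpha\varepsilon\vartheta_{j-1}\ge2\vartheta_j/M,\qquad\langle z,\mathbf n_i\rangle=0\quad(i>j).$$

Let $\pi=\vartheta_j\mathbf n_j/M$, and let $\pi'$ be any other point in the list defining $\mathcal P$. The product $\langle\mathbf n_i,\mathbf n_j\rangle$ equals $-\varepsilon$ when $|i-j|=1$ and vanishes when $|i-j|>1$. Hence

$$\langle z-\pi,\pi'-\pi\rangle\le\Big(-2+\frac32+\varepsilon\varrho\Big)\frac{\vartheta_j^2}{M^2}<0.$$

So $\pi$ is the projection of $z$ onto $\mathcal P$. Together with (B.3), this shows by induction that the trial sequence is the sequence generated by Algorithm 1.

*Step 4: growth of the residual.* Since $\vartheta_j^2\ge Z_j$, we have $Z_{j+1}\ge(1+\alpha^2\omega_j^2/4)Z_j$. Using $\log(1+x)\ge x/2$ on $[0,1]$,

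$$\log\frac{Z_k}{Z_0}\ge\frac\alpha{32}\sum_{n=1}^k\frac\alpha{4+\alpha n}\ge\frac\alpha{32}\log\frac{4+\alpha(k+1)}{4+\alpha}.$$

Here $t_k=\alpha k$ and $Z_0=\omega_{-1}^2\ge1/(17(1+t_k))$. Thus $Z_k\ge c(1+t_k)^{-1+\alpha/32}$. Finally, (B.2) and (B.3) give

$$\|w^k-w^{k+1}\|_G^2=\alpha\gamma\,\varphi(r^k)\ge\frac{\alpha\gamma}LZ_k.$$

Since $\alpha=\gamma/(2L^2)$ and $D^2\le2$, the theorem follows. ∎

## References

[1] A. Attia, M. Schliserman, U. Sherman, and T. Koren, *Fast last-iterate convergence of SGD in the smooth interpolation regime*, arXiv:2507.11274, 2025.

[2] S. Banert, M. Upadhyaya, and P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998, 2023.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] D. Cortild, C. Cartis, and J. Peypouquet, *Stochastic Krasnoselskii–Mann iterations: Convergence without uniformly bounded variance*, arXiv:2604.22581, 2026.

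[5] W. Deng, M.-J. Lai, Z. Peng, and W. Yin, *Parallel multi-block ADMM with $o(1/k)$ convergence*, J. Sci. Comput., 71 (2017), pp. 712–736.

[6] G. Gu and J. Yang, *Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems*, arXiv:1904.05495, 2019.

[7] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, *Tight analyses for non-smooth stochastic gradient descent*, in Proceedings of the Conference on Learning Theory, 2019.

[8] B. He, L. Hou, and X. Yuan, *On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming*, SIAM J. Optim., 25 (2015), pp. 2274–2312.

[9] B. He, F. Ma, S. Xu, and X. Yuan, *A rank-two relaxed parallel splitting version of the augmented Lagrangian method with step size in (0,2) for separable convex programming*, arXiv:2205.02723, 2022.

[10] B. He and X. Yuan, *On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers*, Numer. Math., 130 (2015), pp. 567–577.

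[11] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., 190 (2021), pp. 57–87.

[12] Y. Li and M. Yan, *On the improved conditions for some primal-dual algorithms*, arXiv:2201.00139, 2022.

[13] M. Zamani and F. Glineur, *Exact convergence rate of the last iterate in subgradient methods*, arXiv:2307.11134, 2023.
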